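# When Two Constraints Cost More Than Either: Pointwise Distribution Estimation under Local Privacy, Limited Communication and Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private protocols for estimating a discrete distribution often also limit the length of each report. In the worst case over distributions, only the stricter of the two constraints matters, and interaction does not help. Chen, Kairouz and Özgür asked for the complexity of an *individual* distribution under such constraints, and whether pointwise rates can be attained without interaction. We determine this complexity for every privacy level, report length and amount of interaction. Suppose each of $n$ clients receives $B$ bits from the server and returns an $\epsilon$-private $b$-bit report. For large $n$, the squared $\ell_2$ risk near a distribution $p$ on $d$ items, with unknown labels and $\max_i p_i\le 3/4$, is of order

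$$\frac1n\left(1+\frac{de^\epsilon}{(e^\epsilon-1)^2}+\frac{\|p\|_{1/2}}{2^b}+d\sum_{i}\min\left\{\frac{p_i}{2^b},\frac{1}{(e^\epsilon-1)(2^b+B)}\right\}\right).$$

The last term matters only when both constraints are present. Without interaction, it can make them costlier together than either alone by a factor $\Theta(\sqrt{d/2^b})$. We also give a protocol that needs no knowledge of $p$ and works at every sample size. It yields the minimax rates for power laws up to logarithmic factors.

## 1. Introduction

Local Differential Privacy (LDP) lets a server learn about a population without seeing any client's raw data. Each client randomizes its own item and releases only the result. Systems of this kind have been used to collect browser statistics and typing data [1, 2]. Their alphabets are large and their clients have little bandwidth, so reports must be short as well as private.

The basic statistical task is to estimate the distribution of the items. With $d$ items, $n$ clients, privacy level $\epsilon\ge1$ and $b$-bit reports, the worst-case squared $\ell_2$ error is of order $d/(n\min\{e^\epsilon,2^b,d\})$ [3]. This rate suggests a design rule: meet the stricter constraint, and the other comes for free, with no need for interaction.

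Distributions of words or web pages are highly skewed, so the worst case may describe them poorly. Chen, Kairouz and Özgür [4] studied *pointwise* rates under the communication constraint alone. They showed that two rounds of interaction replace $d$ by the half-norm $\|p\|_{1/2}=(\sum_i\sqrt{p_i})^2$. They left open the pointwise complexity under other constraints, naming LDP, and asked whether non-interactive protocols can attain pointwise rates.

We solve the pointwise problem with both constraints imposed. We measure interaction by the number $B$ of bits that the server sends to each client. The case $B=0$ is the non-interactive model, and $B=\infty$ is the sequentially interactive model.

Our contributions are as follows.

1. We determine the pointwise risk up to universal constants for all $\epsilon$, $b$ and $B$ when $n$ is large (Theorem 2). Feedback enters only through the sum $2^b+B$.

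2. We show that the design rule above holds pointwise with unlimited feedback and can fail polynomially with limited feedback. The largest possible loss is a factor $\Theta(1+\sqrt{d/(2^b+B)})$ (Corollary 1).

3. We give one protocol with a guarantee for every item, distribution and sample size. We prove lower bounds that match it up to logarithms, apart from the most frequent item. They match for all distributions when $B=0$, and under a tail condition when $B>0$ (Theorem 3).

4. We obtain the minimax rates for power laws with exponent $\alpha>1$, up to logarithms. With one-bit reports and no feedback, a privacy budget $\epsilon$ is worth only as much as a budget $(1-1/\alpha)\epsilon$ with unlimited feedback (Corollary 2).

## 2. Preliminaries

This section fixes the model and states two standard tools. The letters $c,C$ denote positive universal constants that may change from line to line.

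### 2.1 Privacy and Communication Models

Let $d\ge2$, let $b\ge1$ be an integer, and put $M=2^b$. Let $\epsilon\in(0,\infty]$ and $B\in\{0,1,\dots,\infty\}$.

**Definition 1 (Admissible channel).** A channel $W$ on $[d]$ is *admissible* if it has at most $M$ outputs and is $\epsilon$-LDP [5], that is, $W(y|x)\le e^\epsilon W(y|x')$ for all $x,x',y$. The privacy condition is void when $\epsilon=\infty$.

**Definition 2 (Protocol).** Clients $t=1,\dots,n$ hold independent samples $X_t\sim q$. All parties see public randomness $U$, independent of the data. The server sends client $t$ a $B$-bit message computed from $U,Y_1,\dots,Y_{t-1}$. This message and $U$ determine an admissible channel $W_t$, and the client reports $Y_t\sim W_t(\cdot|X_t)$. Finally, the server outputs $\hat q(U,Y_1,\dots,Y_n)$.

Throughout, we use

$$\tau=\frac1{e^\epsilon-1},\qquad \nu=\tau(1+\tau),\qquad \theta=\frac{M}{M+B}\,\tau .$$

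### 2.2 Pointwise Risk

Write $q^\downarrow$ for the nonincreasing rearrangement of $q$. A *shape* is a nonincreasing probability vector $p$. We consider two classes of distributions around it:

$$\mathcal N(p)=\{q:\|q^\downarrow-p\|_1\le 1/d\},\qquad \mathcal E(p)=\{q:q^\downarrow_i\le 2p_i\text{ for all }i\}.$$

For a class $\mathcal Q$, let $\mathrm{Risk}_n(\mathcal Q)$ be the infimum over protocols of $\sup_{q\in\mathcal Q}\mathbb E\|\hat q-q\|_2^2$.

Both classes are closed under relabeling. This is needed to study interaction, because a protocol that knew which items are frequent could hard-wire the server's feedback.

Define the tail mass and the truncated mass by

$$T_i=\sum_{k>i}p_k,\qquad \Phi_p(x)=\sum_k\min\{p_k,x\}.$$

The function $\Phi_p$ is concave and nondecreasing, with $\Phi_p(0)=0$ and $\Phi_p\le1$. Our rates are expressed through

$$R_B(p)=1+d\nu+\frac{\|p\|_{1/2}+d\,\Phi_p(\theta)}{M},\qquad V_p(x)=\nu+x+\frac{\Phi_p(x+\theta)}{M}.\tag{1}$$

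The definitions of $\Phi$, $R_B$ and $V$ also apply to unsorted distributions.

### 2.3 Probabilistic Tools

**Van Trees inequality [6].** Let $\gamma$ have density $\delta^{-1}\cos^2(\pi\gamma/2\delta)$ on $[-\delta,\delta]$. Suppose an observation takes finitely many values, with probabilities that are positive and smooth in $\gamma$, and has Fisher information $\mathcal I(\gamma)$. Then every estimator satisfies

$$\mathbb E(\hat\gamma-\gamma)^2\ge\big(\mathbb E\,\mathcal I(\gamma)+\pi^2/\delta^2\big)^{-1}.$$

**Negative association [7].** Let $(z_x)$ be a uniformly random permutation of a fixed real vector. If the functions $\phi_x$ are nonnegative and nonincreasing, then $\mathbb E\prod_x\phi_x(z_x)\le\prod_x\mathbb E\phi_x(z_x)$.

## 3. Related Works

We first review known rates and then the techniques on which our proofs build.

### 3.1 Rates for Constrained Distribution Estimation

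Worst-case rates are known under LDP [8, 9], under communication constraints [10], and under both [3]. Sparse distributions are studied in [11, 12], with the constraints treated separately. Acharya et al. [13] show that interaction helps in structured mean estimation.

The closest work is [4], which treats $\epsilon=\infty$. It gives a two-round protocol with risk $O((1+\|p\|_{1/2}/M)/n)$ for large $n$, and a local lower bound within a factor $\log d$. Our Algorithm 1 follows its strategy of allocating clients after a pilot estimate. To our knowledge, the joint pointwise rate, the term $d\,\Phi_p(\theta)/M$ and the dependence on feedback are new.

### 3.2 Hashing Mechanisms and Information Bounds

Hashing followed by randomized response, with a linear correction for collisions, is a standard frequency oracle [2, 14]. Jiang et al. [15] analyze this correction for a general family of hashed randomizers and tune the randomizer to a target frequency. We use a correction of the same form and tune the density of the hash.

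Sparse hash functions with a null symbol are used for support recovery in [12]. Restricting attention to buckets that avoid frequent items goes back to the analysis of Count Sketch [16]. Sending the index of a suitable sample from a public list is a standard device in channel simulation [17].

Our lower bounds use the Fisher information method of [10, 18]. Parts (a) and (b) of Lemma 1 are coordinatewise and weighted forms of bounds in those papers. The new ingredients are parts (c) and (d), which use both constraints at once.

## 4. Screened Hash Response

A rare item is hard to measure when it shares a hash bucket with a frequent one. Screened Hash Response (SHR) lets the server remove the influence of a set $S$ of frequent items without describing $S$ to the clients.

### 4.1 Screened Hash Response (SHR) Framework

**Preparation.** We may assume $B\le d$. Indeed, at $B=d$ we have $\Phi_p(\theta)/M\le\tau$, so replacing a larger $B$ by $d$ at most doubles the quantities in (1).

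Let $\mathcal R=\{0,1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$. The *scale* of $S$ is the least $r\in\mathcal R$ with $r\ge|S|$, so $r\le2|S|$. The client knows $r$, while only the server knows $S$. Put

$$K=\min\{M,\lceil e^\epsilon\rceil\}-1,\qquad \lambda=\frac1{1+(K+1)\tau},\qquad \rho=\frac1{2K}\min\Big\{1,\frac{\max\{K,B\}}{r}\Big\},$$

with $\rho=1/(2K)$ when $r=0$.

Public randomness gives each client $2^B$ independent candidate functions $h:[d]\to\{0,1,\dots,K\}$. The values $h(x)$ are independent. Each equals a given bucket $y\in[K]$ with probability $\rho$, and equals $0$ with the remaining probability.

**Phase 1: Server's selection.** Call a bucket *clean* if it lies in $G=[K]\setminus h(S)$. The server sends the index of the first candidate that maximizes $|G|$. Let $g=\mathbb E|G|$ for the selected candidate. When $B=0$ there is one candidate and nothing is sent.

**Phase 2: Client's report.** A client holding $x$ reports $Y\in\{0,\dots,K\}$ with

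$$\Pr(Y=y\mid x,h)=\lambda\big(\tau+\mathbf 1\{h(x)=y\}\big).\tag{2}$$

**Phase 3: Server's estimation.** For each $i\notin S$, the server computes

$$Z_i=\kappa\,\mathbf 1\{Y\in G\}\big(\mathbf 1\{h(i)=Y\}-\rho\big),\qquad \kappa=\frac1{\lambda g\rho(1-\rho)}.$$

It averages $Z_i$ over a batch of clients.

### 4.2 Theoretical Analysis of SHR

**Theorem 1 (Privacy and utility of SHR).** *The channel (2) is admissible. For $i\notin S$ we have $\mathbb EZ_i=q_i$ and $|Z_i|\le\kappa$. If $\tau M<1$, then*

$$\kappa\le C\Big(1+\frac{|S|}M\Big),\qquad \mathbb EZ_i^2\le C\Big(\tau+q_i+\frac{|S|(\theta+q_i)+q(S^c)}{M}\Big).\tag{3}$$

*If $\tau M\ge1$ and $S=\emptyset$, then $\kappa\le C(1+\tau)$ and $\mathbb EZ_i^2\le C(\nu+q_i)$.*

For a very rare item $i$, placing another item $k$ in $S$ replaces a term $q_k/M$ in (3) by about $\theta/M$. It therefore pays to screen the items with $q_k>\theta$. The resulting cost is $\Phi_q(\theta)/M$.

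### 4.3 Optimal SHR for a Given Shape

When $\tau M\ge1$, all clients run SHR with $S=\emptyset$. Otherwise we use the following protocol.

> **Algorithm 1: Two-stage SHR**
>
> **Input:** a shape $p$. **Output:** an estimate $\hat q$.
>
> 1. Run SHR with $S=\emptyset$ on $\lfloor n/2\rfloor$ clients. Let $\tilde q$ be the Euclidean projection of the result onto the simplex. Rank the items by $\tilde q$.
> 2. Let $m=\#\{i:p_i>\theta\}$, $a_0=0$, and $a_j=2^{j-1}M$ for $j\ge1$. For each $j$ with $a_j<m$, form the block of ranks $(a_j,\min\{a_{j+1},m\}]$. Form a last block $(m,d]$.
> 3. Give the last block weight $1/3$. Give block $j$ weight
> $$w_j=\frac13\Big(\frac{\sqrt{2^jT_{a_j}}}{\Sigma_1}+\frac{\sqrt{2^j}}{\Sigma_2}\Big),$$
> where $\Sigma_1$ and $\Sigma_2$ are the sums of the respective numerators.
> 4. Estimate the items in a block of weight $w$ by SHR on $\lceil wn/4\rceil$ fresh clients. Take $S$ to be the set of items ranked before the block.

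The scales and batch sizes depend only on $p$. When $B=0$, the pilot $\tilde q$ affects only decoding, so the protocol is non-interactive.

**Theorem 2 (Pointwise risk).** *Let $n\ge(1+\nu)d^4$. For all $\epsilon,b,B$ and every shape $p$ with $p_1\le3/4$,*

$$c\,\frac{R_B(p)}n\le\mathrm{Risk}_n(\mathcal N(p))\le C\,\frac{R_B(p)}n .$$

*If $B\ge2\lceil\log_2|\mathcal R|\rceil$, then a single protocol, given no shape, satisfies $\mathbb E\|\hat q-q\|_2^2\le CR_B(q)/n$ for every distribution $q$.*

**Remark 1.** Taking $M\ge d$ gives the rate $(1+d\nu)/n$ under privacy alone. Taking $\epsilon=\infty$ gives the rate $(1+\|p\|_{1/2}/M)/n$ under communication alone. Neither depends on $B$, and their maximum is of order $R_\infty(p)/n$.

## 5. Distribution Estimation with Unknown Shape

Theorem 2 requires many clients, and it uses the shape when $B$ is below order $\log\log d$. We now remove both requirements at a polylogarithmic cost.

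### 5.1 The Protocol

The server maintains lower confidence bounds on the frequencies and gradually enlarges the screened set. Put $\Lambda=\log(dn)$. For a batch of $n'$ clients, let $\bar Z_i$ and $\hat v_i$ be the averages of $Z_i$ and $Z_i^2$. For a sufficiently large universal constant $C_0$, define

$$\mathrm{LCB}_i=\bar Z_i-C_0\Big(\sqrt{\hat v_i\Lambda/n'}+\kappa\Lambda/n'\Big).$$

If $\tau M\ge1$, use all clients as one batch with $S=\emptyset$, and output these bounds clipped to $[0,1]$. Otherwise run Algorithm 2.

> **Algorithm 2: Multi-scale SHR**
>
> **Output:** an estimate $\hat q$, initialized to $0$.
>
> 1. Create a round for each $k\ge0$ with $x_k=2^{-k}\ge\max\{\theta,1/n\}$.
> 2. In advance, assign a disjoint batch of $n'$ clients to each pair of a round and a scale. Take $n'$ as large as possible, and stop if $n'=0$.
> 3. In round $k$, set $S_k=\{i:\hat q_i>x_k\}$. Run SHR with $S_k$ on that round's batch of the matching scale, and ignore its other batches.
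> 4. For $i\notin S_k$, update $\hat q_i\leftarrow\min\{1,\max\{\hat q_i,\mathrm{LCB}_i\}\}$. Continue to the next round.

When $B=0$, the rounds take place entirely within the server's decoder.

### 5.2 Utility Analysis

**Theorem 3 (Every sample size).** *For all $n,\epsilon,b,B$ and $q$, with probability at least $1-(dn)^{-3}$, this protocol satisfies*

$$0\le q_i-\hat q_i\le\min\Big\{q_i,\;C\sqrt{V_q(q_i)\Lambda^3/n}\Big\}\quad\text{for all }i.\tag{4}$$

*Moreover, for every shape $p$,*

$$c\sum_{i\ge2}\min\Big\{p_i^2,\frac{V_i^*}{n}\Big\}\le\mathrm{Risk}_n(\mathcal E(p))\le C\Lambda^3\sum_{i\ge1}\min\Big\{p_i^2,\frac{V_p(p_i)}{n}\Big\},\tag{5}$$

*where $V_i^*=V_p(p_i)$ if $B=0$, and $V_i^*=V_p(p_i)-T_i/M$ if $B>0$.*

**Remark 2.** We always have $V_i^*\ge ip_i/M$. Thus, if $T_i\le A\,ip_i$ for all $i$, then $V_i^*\ge V_p(p_i)/(1+A)$ for every $B$. Power laws satisfy this tail condition.

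**Remark 3.** Subadditivity of $\Phi_p$ and the bound $\min\{p_i,p_k\}\le\sqrt{p_ip_k}$ give $\sum_iV_p(p_i)\le R_B(p)$. The protocol therefore has risk $O(\Lambda^3R_B(p)/n)$ at every sample size.

## 6. Discussion

### 6.1 Why the Constraints Interact

Without feedback, most buckets are clean only if the hash is sparse. A given item then occupies a nonzero bucket for only about an $M/|S|$ fraction of clients. Collision noise shrinks along with this signal. The privacy noise $\tau$ in (2) does not shrink, so the estimator amplifies it.

The lower bound explains the sum $2^b+B$. The server can choose one of $2^B$ channels and then retain one of $2^M$ subsets of its outputs. It thus has $2^{M+B}$ ways to try to avoid the frequent items. Lemma 1(d) shows that only the logarithm of this number matters, even if the server already knows their labels.

### 6.2 Remarks on Scope

Our protocols use public randomness, and we have not optimized the server's search over $2^B$ candidates. The lower bounds concern protocols in which each client reports once. For $B>0$ and small $n$, the two sides of (5) need not match when the tail condition fails.

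The authors of [4] conjecture that, without privacy, no single non-interactive protocol attains their pointwise rate. Remark 3 limits the possible loss to a polylogarithmic factor, but we do not decide that conjecture. With privacy, the loss is polynomial even for protocols that know the shape, as we show next.

## 7. Key Consequences and Examples

### 7.1 The Cost of Limited Feedback

**Corollary 1.** *For all $p$ and $\epsilon$,*

$$\frac{R_B(p)}{R_\infty(p)}\le1+\frac12\sqrt{\frac d{M+B}} .$$

*If $M+B\le d$, then for some $\epsilon$ and some shape with $p_1\le1/2$, this ratio is at least $\frac17\sqrt{d/(M+B)}$.*

For example, take one-bit reports, $e^\epsilon\approx\sqrt d$, and a shape that is uniform on about $\sqrt d$ items. Either constraint alone permits risk $O(\sqrt d/n)$ without interaction. Together they force risk $\Omega(d/n)$, the same order as for $\epsilon=1$.

### 7.2 Power Laws

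**Corollary 2.** *Let $p_i\propto i^{-\alpha}$ with $\alpha>1$, and suppose $d\ge n\ge2$ and $1\le\epsilon<\infty$. Up to constants depending on $\alpha$ and powers of $\log d$, $\mathrm{Risk}_n(\mathcal E(p))$ equals*

$$\frac1n+(nM)^{-\frac{2\alpha-1}{\alpha+1}}+\Big(\frac\omega n\Big)^{1-\frac1{2\alpha}},\qquad \omega=e^{-\epsilon}\left[1+\Big(\frac{e^\epsilon}{M(M+B)^{\alpha-1}}\Big)^{1/\alpha}\right].$$

The effective privacy noise $\omega$ has its smallest order, $e^{-\epsilon}$, exactly when $M(M+B)^{\alpha-1}\gtrsim e^\epsilon$. For $\alpha=2$, $b=1$ and $e^\epsilon=n^{1/3}$, feedback improves the rate from $n^{-7/8}$ to $n^{-1}$.

## 8. Conclusion

We have determined the large-sample pointwise risk of distribution estimation under simultaneous limits on privacy, report length and feedback. With unlimited feedback, only the stricter of the privacy and communication constraints matters. With limited feedback, avoiding frequent items amplifies the privacy noise, and the risk can grow polynomially. Screened Hash Response attains the optimal trade-off throughout this range.

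## Appendix A. Proof of Theorem 1

The channel has $K+1\le M$ outputs. For finite $\epsilon$, its likelihood ratios are at most $(1+\tau)/\tau=e^\epsilon$. It is therefore admissible. The bound $|Z_i|\le\kappa$ is immediate.

**Clean buckets.** We claim that $g\ge K/2$.

*Case 1: $B\le K$.* Here $\rho|S|\le1/2$. By a union bound, each bucket of the first candidate is clean with probability at least $1/2$.

*Case 2: $B>K$.* Here $K\rho\le1/2$ and $K\rho|S|\le B/2$. A candidate has all its buckets clean with probability

$$(1-K\rho)^{|S|}\ge4^{-K\rho|S|}\ge2^{-B}.$$

At least one of the $2^B$ candidates has this property with probability at least $1-1/e>1/2$.

**Moments.** The selection depends only on the candidates' values on $S$. Hence the selected values $(h(x))_{x\notin S}$ keep their product law and are independent of $G$. For $y\in G$,

$$\Pr(Y=y\mid h)=\lambda\Big(\tau+\sum_{x\notin S}q_x\mathbf 1\{h(x)=y\}\Big).$$

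The variable $\mathbf 1\{h(i)=y\}-\rho$ is centered and is independent of $h(x)$ for $x\notin S\cup\{i\}$. It follows that $\mathbb EZ_i=\kappa\lambda g\,q_i\rho(1-\rho)=q_i$, and that

$$\mathbb EZ_i^2=\kappa^2\lambda g\rho(1-\rho)\big[\tau+(1-\rho)q_i+\rho\,q(S^c\setminus\{i\})\big]\le\kappa(\tau+q_i)+\kappa\rho\,q(S^c).$$

**Constants.** Since $K+1\le e^\epsilon+1$, we have $1/\lambda\le2(1+\tau)$. Together with $g\ge K/2$ and $\rho\le1/2$, this gives

$$\kappa\le16(1+\tau)\max\Big\{1,\frac r{\max\{K,B\}}\Big\},\qquad \kappa\rho\le\frac{8(1+\tau)}K .$$

If $\tau M<1$, then $\tau<1/2$, $K=M-1\ge M/2$ and $\max\{K,B\}\ge(M+B)/3$. Thus $\kappa\le C(1+|S|/(M+B))$ and $\kappa\rho\le C/M$. The identity $\tau/(M+B)=\theta/M$ now gives (3).

If $\tau M\ge1$, then $1/K\le2\max\{1/M,e^{-\epsilon}\}\le2\tau$. For $r=0$ we obtain $\kappa\le16(1+\tau)$ and $\mathbb EZ_i^2\le48(\nu+q_i)$. ∎

## Appendix B. Proof of Theorem 2

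We begin with two lemmas for the lower bound. Let $p$ be a shape with positive entries, and let $\sigma$ be a uniformly random permutation of $[d]$. The item of rank $i$ receives the label $\sigma(i)$.

For an admissible channel $W$, put

$$m_y=\min_xW(y|x),\qquad u_y(x)=W(y|x)-m_y,\qquad s_y=\max_xu_y(x)\le1.$$

Privacy implies $m_y\ge\tau s_y$. Summing over outputs with $s_y>0$, define

$$J_i(W,\sigma)=\sum_y\frac{u_y(\sigma(i))^2}{m_y+\sum_kp_ku_y(\sigma(k))}.$$

**Lemma 1.** *The following bounds hold.*

*(a) For all $W$ and $\sigma$, $J_i\le1/(\nu+p_i)$.*

*(b) For all $W$ and $\sigma$, $\sum_ip_iJ_i\le M$.*

*(c) For a fixed $W$, $\mathbb E_\sigma J_i\le4M/\Phi_p(p_i+\tau)$.*

*(d) If $\theta>0$ and $\mathcal W$ is a fixed list of $2^B$ admissible channels, then for every $i$,*

$$\mathbb E_\sigma\max_{W\in\mathcal W}\sum_{k\le i}J_k(W,\sigma)\le\frac{4iM}{\sum_{k\le i}\min\{p_k,\theta\}}.$$

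*Proof.* **(a)** Put $x=\sigma(i)$. Each denominator is at least $(\tau+p_i)u_y(x)$. Also,

$$1=\sum_yW(y|x)\ge(1+\tau)\sum_yu_y(x).$$

Hence $J_i\le1/((1+\tau)(\tau+p_i))\le1/(\nu+p_i)$.

**(b)** Since $u_y^2\le u_y$, each output contributes at most $1$ to the sum.

**(c)** Fix $y$. Write $v_k=u_y(\sigma(k))/s_y\in[0,1]$, $x=p_i+\tau$ and $p'_k=\min\{p_k,x\}$. Put $Q=x+\sum_kp'_kv_k$. The contribution of $y$ to $J_i$ is at most

$$\frac{v_i^2}{\tau+\sum_kp_kv_k}\le\frac{v_i}{x+\sum_{k\ne i}p_kv_k}\le\frac{2v_i}{Q}.$$

Exchanging $\sigma(i)$ and $\sigma(k)$ preserves the law of $\sigma$ and changes $Q$ by at most $x\le Q$. Therefore $\mathbb E[v_i/Q]\le2\,\mathbb E[v_k/Q]$ for every $k$. Multiplying by $p'_k$ and summing gives

$$\Phi_p(x)\,\mathbb E[v_i/Q]\le2\,\mathbb E\Big[\sum_kp'_kv_k/Q\Big]\le2 .$$

Summing over the at most $M$ outputs proves (c).

**(d)** Condition on the set $D=\sigma([i])$. Define $z_{\sigma(k)}=\min\{p_k,\theta\}/\theta$ for $k\le i$. Then $(z_x)_{x\in D}$ is a uniformly random permutation of a fixed vector in $[0,1]^i$. Let $\bar z$ be the average of its entries. For a channel $W$, put

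$$P_y=\bar z\sum_{x\in D}u_y(x),\qquad Q_y=\sum_{x\in D}u_y(x)z_x .$$

Using $u_y^2\le s_yu_y$, then $m_y\ge\tau s_y$, and then $P_y\le2Q_y+(P_y-2Q_y)_+$, we get

$$\theta\bar z\sum_{k\le i}J_k\le\sum_y\frac{s_y\theta P_y}{\tau s_y+\theta Q_y}\le2M+\frac\theta\tau\sum_y(P_y-2Q_y)_+ .\tag{6}$$

For a set $A$ of outputs, let $f_{W,A}=\sum_{y\in A}u_y$. This function takes values in $[0,1]$. The last sum in (6) equals $2\max_A\xi_{W,A}$, where

$$\xi_{W,A}=\sum_{x\in D}f_{W,A}(x)\,(\bar z/2-z_x).$$

Fix $f=f_{W,A}$. By negative association and the inequality $e^{-t}\le1-t/2$ on $[0,1]$,

$$\mathbb E\,e^{-\sum_xf(x)z_x}\le\prod_{x\in D}\big(1-f(x)\bar z/2\big)\le e^{-\bar z\sum_xf(x)/2}.$$

Thus $\mathbb Ee^{\xi_{W,A}}\le1$. There are at most $2^{M+B}$ pairs $(W,A)$, so Jensen's inequality gives

$$\mathbb E\max_{W,A}\xi_{W,A}\le\log\sum_{W,A}\mathbb Ee^{\xi_{W,A}}\le M+B .$$

The expected maximum over $W$ of the left side of (6) is therefore at most $2M+2(\theta/\tau)(M+B)=4M$. Since $\theta\bar z=\frac1i\sum_{k\le i}\min\{p_k,\theta\}$, this proves (d). ∎

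Next we define a prior on distributions. Choose $0<\delta_j\le p_{2j}/2$ for $j\le\lfloor d/2\rfloor$. Independently of $\sigma$, draw independent $\gamma_j$ from the van Trees density on $[-\delta_j,\delta_j]$. Set

$$q_{\sigma(2j-1)}=p_{2j-1}+\gamma_j,\qquad q_{\sigma(2j)}=p_{2j}-\gamma_j,$$

with $q_{\sigma(d)}=p_d$ if $d$ is odd. For a protocol run under this prior, put

$$I_i=\frac1n\sum_{t=1}^n\mathbb E\,J_i(W_t,\sigma),\qquad H_j=I_{2j-1}+I_{2j}.$$

**Lemma 2.** *The bounds (a), (b) and (d) of Lemma 1 hold for $I_i$, $\sum_ip_iI_i$ and $\sum_{k\le i}I_k$, respectively. If $B=0$, then (c) holds for $I_i$. Moreover,*

$$\mathbb E\|\hat q-q\|_2^2\ge\sum_j\big(2nH_j+\pi^2/\delta_j^2\big)^{-1}.\tag{7}$$

*Proof.* Given $U$, the channel $W_t$ lies in a list of $2^B$ channels that does not depend on $\sigma$. The assertions about $I_i$ follow by averaging Lemma 1.

Now fix $U$, $\sigma$ and all coordinates of $\gamma$ except $\gamma_j$. The probability of each transcript is a polynomial in $\gamma_j$. The set of possible transcripts does not depend on $\gamma_j$, because $q$ is positive. The score is a sum of martingale differences, one for each client. Hence the Fisher information of the transcript is

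$$\sum_t\mathbb E\sum_y\frac{\big(W_t(y|\sigma(2j-1))-W_t(y|\sigma(2j))\big)^2}{\sum_xq_xW_t(y|x)}.$$

Each numerator is at most $u_y(\sigma(2j-1))^2+u_y(\sigma(2j))^2$, and $q_{\sigma(k)}\ge p_k/2$ for all $k$. The prior average of the information is thus at most $2nH_j$.

Apply the van Trees inequality to the estimator $p_{2j}-\hat q_{\sigma(2j)}$ of $\gamma_j$. Average over the fixed variables using the convexity of $t\mapsto1/t$, and sum over $j$. ∎

We can now prove the theorem.

**Lower bound.** Replace $p$ by the shape with entries $(1-\frac1{4d})p_i+\frac1{4d^2}$. This moves $p$ by at most $1/(2d)$ in $\ell_1$, preserves $p_1\le3/4$, and reduces $R_B(p)$ by at most a factor $2$.

Take $\delta_j=1/(8d^2)$. The prior is then supported on the original class $\mathcal N(p)$. Since $n\ge(1+\nu)d^4$, inequality (7) gives

$$n\,\mathrm{Risk}_n\ge cE,\qquad\text{where }E=\sum_j\Big(H_j+\frac1{1+\nu}\Big)^{-1}.$$

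We bound $E$ in three ways.

First, (a) gives $H_j+1/(1+\nu)\le3/(\nu+p_{2j})$. Since $\sum_jp_{2j}\ge(1-p_1)/2\ge1/8$, we get $E\ge c(1+d\nu)$.

Second, (b) gives $\sum_jp_{2j}H_j\le M$. By Cauchy–Schwarz,

$$E\ge\frac{\big(\sum_j\sqrt{p_{2j}}\big)^2}{M+1}\ge c\,\frac{\|p\|_{1/2}}M .$$

The last step uses $2\sum_j\sqrt{p_{2j}}\ge\sum_{i\ge2}\sqrt{p_i}\ge\sqrt{1-p_1}\ge\sqrt{p_1}/2$.

Third, suppose $\theta>0$. Then (d) with $i=d$ gives $\sum_jH_j\le4dM/\Phi_p(\theta)$. By Cauchy–Schwarz and $\Phi_p\le1$,

$$E\ge\frac{\lfloor d/2\rfloor^2}{4dM/\Phi_p(\theta)+d}\ge c\,\frac{d\,\Phi_p(\theta)}M .$$

The final bound is trivial when $\theta=0$. Together, the three bounds give $E\ge cR_B(p)$.

**Upper bound.** If $\tau M\ge1$, Theorem 1 gives risk at most $C(1+d\nu)/n$ for every $q$. So assume $\tau M<1$. Algorithm 1 has at most $d\le n/4$ blocks, and their weights sum to at most $1$. It therefore uses at most $n$ clients.

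Projection onto the simplex does not increase the $\ell_2$ error. Thus (3) and Cauchy–Schwarz give

$$\mathbb E\|\tilde q-q\|_1\le Cd/\sqrt n\le C/d .$$

Let $q'$ list the entries of $q$ in the pilot's order, and put $\eta=\|q'-p\|_1\le2$. Sorting does not increase $\ell_1$ distance, so

$$\eta\le2\|\tilde q-q\|_1+\|q^\downarrow-p\|_1 .$$

Hence $\mathbb E\eta\le C/d$ for $q\in\mathcal N(p)$.

Condition on the pilot. For a block $L$ of ranks $(a,a']$, we have $q(L)\le q(S^c)\le T_a+\eta$. Summing (3) over the block gives

$$\sum_{i\in L}\mathbb EZ_i^2\le C\Big[a'\tau+\Big(1+\frac{a'}M\Big)(T_a+\eta)+\frac{a|L|\theta}M\Big].\tag{8}$$

For the last block, $a=m$ and $m\theta+T_m=\Phi_p(\theta)$. So (8) is at most $C(R_B(p)+d\eta/M)$.

For block $j$, we have $a'\le2^jM$. Also $|L|\theta\le T_a$, because $p_i>\theta$ at every rank in the block. So (8) is at most $C2^j(M\tau+T_{a_j}+\eta)$.

Dividing by the batch sizes and summing yields

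$$n\,\mathbb E\big[\|\hat q-q\|_2^2\mid\tilde q\big]\le C\Big[R_B(p)+\frac{d\eta}M+\Sigma_1^2+(M\tau+\eta)\Sigma_2^2\Big].$$

The geometric sum $\Sigma_2$ satisfies $\Sigma_2^2\le C(1+d/M)$. To bound $\Sigma_1$, set $p_i=0$ for $i>d$. For $j\ge1$ we have $2^j=2a_j/M$ and $T_{a_j}\le\sum_{k\ge j}a_kp_{a_k}$. Therefore

$$\Sigma_1\le1+\sum_{j\ge1}\sqrt{\frac{2a_j}M}\sum_{k\ge j}\sqrt{a_kp_{a_k}}\le1+\frac C{\sqrt M}\sum_{k\ge1}a_k\sqrt{p_{a_k}}\le1+\frac{C}{\sqrt M}\sum_i\sqrt{p_i}.$$

The last step compares each term with the sum over the disjoint rank intervals $(a_k/2,a_k]$. Using $M\tau<1$ and $\eta\le2$, we conclude that

$$n\,\mathbb E\big[\|\hat q-q\|_2^2\mid\tilde q\big]\le C\big(R_B(p)+d\eta/M\big).\tag{9}$$

Taking expectations proves the upper bound.

**Unknown shape.** Run Algorithm 1 with $p=\tilde q^\downarrow$. The server spends $\lceil\log_2|\mathcal R|\rceil$ bits telling each second-stage client its scale. At least $B/2$ bits remain for SHR, so $\theta$ and $R_B$ at most double. Inequality (9) then holds with $\eta=\|\tilde q-q\|_1$.

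Finally, $\sum_i\sqrt{\tilde q_i}\le\sum_i\sqrt{q_i}+\sqrt{d\eta}$ and $\Phi_{\tilde q}\le\Phi_q+\eta$. These give $R_B(\tilde q)\le2R_B(q)+3d\eta/M$. The bound $\mathbb E\eta\le C/d$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

**Confidence bounds.** Consider a batch that is used, condition on all earlier batches, and let $v_i=\mathbb EZ_i^2$. Apply Bernstein's inequality to $Z_i$ and to $Z_i^2$, noting that $\mathrm{Var}(Z_i^2)\le\kappa^2v_i$. After a union bound over items and rounds, with probability at least $1-(dn)^{-3}$ every such batch satisfies

$$|\bar Z_i-q_i|\le C\Big(\sqrt{\frac{v_i\Lambda}{n'}}+\frac{\kappa\Lambda}{n'}\Big),\qquad|\hat v_i-v_i|\le\frac{v_i}2+\frac{C\kappa^2\Lambda}{n'}$$

for all unscreened items $i$. On this event, for $C_0$ large enough,

$$0\le q_i-\mathrm{LCB}_i\le C\Big(\sqrt{v_i\Lambda/n'}+\kappa\Lambda/n'\Big).\tag{10}$$

In particular, $0\le\hat q_i\le q_i$ at all times. We work on this event and write $V=V_q$ and $\Phi=\Phi_q$.

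**Case 1: $\tau M\ge1$.** We have

$$\min\{q_i,(1+\tau)\Lambda/n\}\le\sqrt{q_i(1+\tau)\Lambda/n}\le\sqrt{(q_i+\nu)\Lambda/n}.$$

Together with (10) and Theorem 1, this proves (4).

**Case 2: $\tau M<1$.** There are at most $C\Lambda^2$ batches. If $n'=0$, then $n\le C\Lambda^2$, and (4) follows from $q_i^2\le V(q_i)$. Otherwise $n'\ge cn/\Lambda^2$. Put $\psi(x)=\sqrt{V(x)\Lambda/n'}$. Since $V$ is concave and nonnegative, $\psi(x)/x$ is nonincreasing.

Call round $k$ *prepared* if $S_k$ contains every item with $q_i>2x_k$. Round $0$ is prepared. In a prepared round,

$$|S_k|\,x_k\le\Phi(x_k),\qquad q(S_k^c)\le\Phi(2x_k)\le2\Phi(x_k),\qquad\theta\le x_k .$$

Thus (3) gives $v_i\le CV(x_k)$ for $i\notin S_k$, and $\kappa\le CV(x_k)/x_k$. By (10), there is a universal $C_1\ge1$ such that, after the round,

$$q_i-\hat q_i\le C_1\big(\psi(x_k)+\psi(x_k)^2/x_k\big)\quad\text{for all }i\notin S_k.\tag{11}$$

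Call round $k$ *resolved* if $\psi(x_k)\le x_k/(4C_1)$. The resolved rounds form an initial segment. In a round that is both prepared and resolved, (11) is at most $2C_1\psi(x_k)\le x_k/2$. Every item with $q_i>x_k$ then has $\hat q_i>x_k/2$, so the next round is prepared. By induction, every resolved round is prepared.

Now fix an item $i$. If $q_i\le1/n$, its error is at most $q_i\le\sqrt{V(q_i)/n}$.

Otherwise, let $k$ be the last round with $x_k\ge q_i$. Then $i\notin S_k$ and $x_k<2\max\{q_i,\theta\}$. Since $\theta\le\nu$, it follows that $V(x_k)\le3V(q_i)$. If round $k$ is resolved, the error is at most $2C_1\psi(x_k)$, and later updates cannot increase it. If it is not resolved, the error is at most $q_i\le x_k<4C_1\psi(x_k)$. In both cases (4) follows.

**Upper bound in (5).** For $q\in\mathcal E(p)$, we have $V_q(q_i^\downarrow)\le2V_p(p_i)$. Square (4) and sum over the items. The failure event contributes at most $d(dn)^{-3}\le\min\{p_1^2,p_1/n\}$, which the first summand absorbs.

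**Lower bound in (5).** Items with $p_i=0$ contribute nothing, so restrict the alphabet to the support of $p$. Apply Lemma 2 with $\delta_j=p_{2j}/2$. The prior is supported on $\mathcal E(p)$, so the risk is at least $\sum_jt_j$, where

$$t_j=\big(2nH_j+4\pi^2/p_{2j}^2\big)^{-1}.$$

We claim that for every $i$,

$$\frac1i\sum_{k\le i}I_k\le\frac6{V_i^*}.\tag{12}$$

If $B=0$, then $\theta=\tau$. Parts (a) and (c) give $I_k\le5/V_p(p_k)\le5/V_p(p_i)$ for $k\le i$, which implies (12).

If $B>0$, then

$$V_i^*=\nu+p_i+\frac1M\sum_{k\le i}\min\{p_k,p_i+\theta\}\le(\nu+p_i)+\frac{ip_i}M+\frac1M\sum_{k\le i}\min\{p_k,\theta\}.$$

Multiply the three terms on the right by $\frac1i\sum_{k\le i}I_k$. By (a), (b) and (d), the products are at most $1$, $1$ and $4$. This proves (12).

Fix $i\ge2$ and let $h=\lfloor i/2\rfloor\ge i/3$. By (12) and Markov's inequality, at least $\lceil h/2\rceil$ indices $j\le h$ have $H_j\le36/V_i^*$. These indices also have $p_{2j}\ge p_i$. Hence the $\lceil h/2\rceil$-th largest of the $t_j$ is at least $c\min\{p_i^2,V_i^*/n\}$. Each value of $\lceil h/2\rceil$ arises from at most four values of $i$, so summing over $i\ge2$ completes the proof. ∎

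## Appendix D. Proofs of the Corollaries

**Corollary 1.** Since $\min\{p_i,\theta\}\le\sqrt{p_i\theta}$,

$$\frac{d\,\Phi_p(\theta)}M\le\sqrt{\frac d{M+B}}\sqrt{d\tau\cdot\frac{\|p\|_{1/2}}M}\le\frac12\sqrt{\frac d{M+B}}\;R_\infty(p).$$

This gives the first claim.

For the second, let $k=\lceil\sqrt{d(M+B)}\rceil$, so that $M+B\le k\le d$. Take $p$ uniform on $k$ items, and choose $\epsilon$ so that $\tau=(M+B)/(Mk)\le1/2$. Then $\theta=1/k$, so $R_B(p)\ge d/M$. On the other hand, $1\le k/M$ and $d\nu\le\frac32k/M$, so $R_\infty(p)\le\frac72k/M$. The claim follows from $k\le2\sqrt{d(M+B)}$. ∎

**Corollary 2.** Here constants may depend on $\alpha$. Comparison with integrals gives $T_i\lesssim ip_i$, and $\Phi_p(x)\asymp x^{1-1/\alpha}$ for $p_d\le x\le2$. Also $\nu\asymp\tau\asymp e^{-\epsilon}$, and $\nu+\theta^{1-1/\alpha}/M\asymp\omega$. By Remark 2,

$$V_i^*\asymp V_p(p_i)\asymp i^{-\alpha}+\frac{i^{1-\alpha}}M+\omega .$$

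Both sums in (5) are therefore of the order of

$$\sum_{i\le d}\min\Big\{i^{-2\alpha},\frac{i^{-\alpha}}n\Big\}+\sum_{i\le d}\min\Big\{i^{-2\alpha},\frac{i^{1-\alpha}}{nM}\Big\}+\sum_{i\le d}\min\Big\{i^{-2\alpha},\frac\omega n\Big\}.$$

The first sum is of order $1/n$.

In the third sum, the two expressions cross at $i_*=(n/\omega)^{1/(2\alpha)}\gtrsim1$. If $i_*\le d$, the sum is of order $i_*^{1-2\alpha}=(\omega/n)^{1-1/(2\alpha)}$. If $i_*>d\ge n$, both the sum and $i_*^{1-2\alpha}$ are $O(1/n)$.

For $\alpha<2$, the same argument applies to the second sum with $i_*=(nM)^{1/(\alpha+1)}$. For $\alpha\ge2$, both the second sum and $(nM)^{-(2\alpha-1)/(\alpha+1)}$ are $O(\log d/n)$. Adding the three sums gives the stated rate. ∎
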